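# A converse to Dieudonné's theorem on the algebraic difference of closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a locally convex space whose points are separated by countably many continuous seminorms, for instance any normed or Fréchet space. We prove that a closed convex set $C_1\ne X$ is weakly locally compact if and only if $C_1-C_2$ is closed for every closed convex set $C_2$ with $C_1^\infty\cap C_2^\infty=\{0\}$. This extends a theorem of Adly, Ernst and Théra, which requires $X$ to be a reflexive Banach space and $C_1$ to contain no lines. The countability assumption cannot be replaced by completeness. In an arbitrary Banach space we also determine all pairs of closed convex sets, with or without lines, whose difference stays closed under small uniform perturbations. An application to strict separation is given.

## 1. Introduction and notations

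Dieudonné [3] proved that, in a Hausdorff topological vector space, two closed convex sets $C_1,C_2$ have a closed difference if one of them is locally compact and their recession cones satisfy
$$C_1^\infty\cap C_2^\infty=\{0\}.\tag{1.1}$$
We say that $C_1$ has the *Dieudonné property* if $C_1-C_2$ is closed for every closed convex set $C_2$ satisfying (1.1).

Adly, Ernst and Théra [1, Theorem 2.1] showed that a closed convex set without lines in a reflexive Banach space has this property exactly when it is *well-positioned*. This means that $g-|\cdot|$ is bounded below on the set for some continuous linear functional $g$. Both hypotheses are needed for that statement. A line in the plane has the Dieudonné property and is not well-positioned. The unit ball of a nonreflexive Banach space is well-positioned and lacks the property.

Marinacci and Montrucchio [8] later introduced the wider class of finitely well-positioned sets. Phung [9] studied strong separation under (1.1) in reflexive spaces by means of barrier cones. For bounded sets, converses of the separation theorem go back to James [6, 7]. Gau and Wong [5] obtained further converses, including one for the unit ball of a possibly incomplete normed space. We know of no characterization of the unbounded sets with the Dieudonné property beyond reflexive Banach spaces.

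Our first objective is such a characterization. Call a locally convex space *submetrizable* if countably many continuous seminorms separate its points. This class contains all metrizable locally convex spaces, complete or not, the spaces of test functions and of distributions, and the weak* duals of separable Banach spaces. Theorem 2.1 gives the following answer: *in a submetrizable locally convex space, a closed convex set has the Dieudonné property if and only if*

a) *it is the whole space, or*

b) *it is locally compact in the weak topology.*

The theorem of [1] is recovered as the reflexive case of Corollary 2.2. Example 2.3 shows that the characterization fails in some complete locally convex spaces.

The second part of the article concerns Banach spaces. A pair $(C_1,C_2)$ is called *stable* if there is $\varepsilon>0$ such that $C_1'-C_2'$ is closed whenever each $C_i'$ is a closed convex set at Hausdorff distance at most $\varepsilon$ from $C_i$. Suppose that the space is reflexive, that neither set contains a line, and that $C_1-C_2$ is not the whole space. It is proved in [1, Section 3] that stability is then equivalent to
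$$\lim_{r\to\infty}\mathrm d(C_1\setminus r\mathbb B_X,\ C_2\setminus r\mathbb B_X)=\infty.\tag{1.2}$$
Theorem 3.1 removes all three restrictions. A pair is stable exactly when its difference is the whole space, or when the quotient by the common lineality space is reflexive and (1.2) holds in that quotient.

Section 4 proves the technical results used in Sections 2 and 3. Section 5 extends the strict separation theorem [1, Theorem 5.1] to submetrizable spaces.

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$, and the convex sets in the statements are nonempty. We use the following notations.

i) $\overline{\mathrm{co}}(S)$, $\mathrm{sp}(S)$ and $\overline{\mathrm{sp}}(S)$ denote the closed convex hull, the span and the closed span of $S$.

ii) $q_F(x)=\max_{f\in F}|f(x)|$ for a nonempty finite set $F\subset X^*$.

iii) For a closed convex set $C$, the recession cone is $C^\infty=\{w:C+\mathbb R_+w\subseteq C\}$ and the lineality space is $l(C)=C^\infty\cap(-C^\infty)$. The set is *linearly bounded* if $C^\infty=\{0\}$.

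iv) The barrier cone $\mathcal B(C)$ consists of the $f\in X^*$ which are bounded above on $C$.

v) In a normed space, $|\cdot|$ is the norm, $\mathbb B_X$ is the closed unit ball, and $\mathrm d$ is the distance, with $\mathrm d(\emptyset,S)=\infty$.

By the Hahn–Banach theorem,
$$C^\infty=\{w: f(w)\le0\ \ \forall f\in\mathcal B(C)\},\qquad l(C)=\bigcap_{f\in\mathcal B(C)}\ker f.\tag{1.3}$$
Hence, for closed convex sets $C,D$ and a bounded set $S$,
$$C\subseteq D+S\ \Longrightarrow\ C^\infty\subseteq D^\infty.\tag{1.4}$$

## 2. Weakly locally compact sets and closedness of the algebraic difference

**Theorem 2.1.** *Let $X$ be a submetrizable locally convex space and let $C_1\neq X$ be a closed convex set. The following are equivalent:*

i) *$C_1$ is weakly locally compact;*

ii) *$C_1-C_2$ is closed for every closed convex set $C_2$ satisfying (1.1);*

iii) *$C_1-C_2$ is closed for every linearly bounded closed convex set $C_2$.*

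*Proof of Theorem 2.1.* Closed convex sets are weakly closed, so i) $\Rightarrow$ ii) is Dieudonné's theorem for the weak topology. The implication ii) $\Rightarrow$ iii) is immediate.

iii) $\Rightarrow$ i). We may assume that $0\in C_1$. By Proposition 4.2 there is a finite set $F\subset X^*$ such that $W=C_1\cap\{q_F\le1\}$ is bounded. Let $T=(f)_{f\in F}:X\to\mathbb R^F$. For $r\geq1$ we have $C_1\cap\{q_F\le r\}\subseteq rW$. Thus every subset of $C_1$ with bounded image under $T$ is bounded.

This last property survives translation of $C_1$. After a further translation we may therefore assume that $0\in C_1$ and that $0$ is in the relative interior of $T(C_1)$.

Set $N=\ker T$ and $K=C_1\cap N$. The set $K$ is bounded. If $D\subset N$ is bounded, closed and convex, then
$$K-D=(C_1-D)\cap N$$
is closed by iii). Proposition 4.3, applied in $N$, shows that $K$ is weakly compact.

Choose a polytope $P\subseteq C_1$ such that $T(P)$ is a neighbourhood of $0$ in $\mathrm{sp}(T(C_1))$. Fix $r>0$ and put $W_r=C_1\cap\{q_F\le r\}$. There is $s>0$ such that $-sT(W_r)\subseteq T(P)$. For $x\in W_r$, choose $p\in P$ with $Tp=-sTx$. Then $(sx+p)/(1+s)\in K$, and so
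$$W_r\subseteq s^{-1}\big((1+s)K-P\big).$$
The right-hand side is weakly compact, hence so is the weakly closed set $W_r$. Every point of $C_1$ has some $W_r$ as a relative weak neighbourhood. $\square$

For sets without lines in a normed space, the condition can be expressed in the language of [1].

**Corollary 2.2.** *Let $C$ be a closed convex set containing no lines in a normed space $X\ne\{0\}$. Then $C$ has the Dieudonné property if and only if it is well-positioned and all the sets $C\cap r\mathbb B_X$ are weakly compact.*

*Proof of Corollary 2.2.* Suppose that the two conditions hold, with $g-|\cdot|$ bounded below on $C$. The sets $C\cap\{g\le r\}$ are bounded and weakly closed, hence weakly compact. Thus $C$ is weakly locally compact, and Theorem 2.1 applies.

Conversely, let $C$ have the Dieudonné property, and assume $0\in C$. By Theorem 2.1 there is $q=q_F$ such that $W=C\cap\{q\le1\}$ is weakly compact. Since $C\cap\{q\le r\}\subseteq rW$ for $r\ge1$, the sets $C\cap r\mathbb B_X$ are weakly compact. Moreover, $|x|\le M\max(1,q(x))$ on $C$ for some $M>0$.

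For $0<t\le1$, the weakly compact sets $S_t=tC\cap\{q=1\}$ decrease, as $t\downarrow0$, to $S=C^\infty\cap\{q=1\}$. By (1.3), all members of $\mathcal B(C)$ are nonpositive on $S$. As $l(C)=\{0\}$, at each point of $S$ one of them is negative. Compactness provides $g\in X^*$ with $g>1$ on $S$, and then $g>1$ on some $S_t$.

If $x\in C$ and $q(x)\ge1/t$, then $x/q(x)\in S_t$, so $Mg(x)\ge Mq(x)\ge|x|$. The rest of $C$ is bounded. Hence $Mg-|\cdot|$ is bounded below on $C$. $\square$

**Example 2.3.** *There is a closed convex cone without lines, in a complete locally convex space, which has the Dieudonné property and is not weakly locally compact.*

Let $Z=C_0([0,\omega_1))$, where $\omega_1$ is the first uncountable ordinal. Let $X=Z^*$ be the space of finite Radon measures, with the topology of uniform convergence on the compact subsets of $Z$. Then $X$ is complete and its dual is $Z$, so its weak topology is the weak* topology. Let $C_1$ be the cone of positive measures, and let $B$ be the unit ball of the dual norm $\|\cdot\|$.

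Each member of $Z$ vanishes beyond some countable ordinal. Every weak neighbourhood of $0$ in $C_1$ therefore contains the half-line generated by a Dirac measure. Thus $C_1$ is not weakly locally compact.

Let $C_2$ be a closed convex set satisfying (1.1). For $r>0$, the set $K_r=C_1\cap(C_2+rB)$ is weak* closed. Suppose that it contains measures $\mu_n$ with $\|\mu_n\|\to\infty$. They are all carried by one interval $[0,\alpha]$ with $\alpha<\omega_1$, and the indicator of this interval belongs to $Z$. A weak* cluster point $w$ of $\mu_n/\|\mu_n\|$ is then a positive measure with $w([0,\alpha])=1$. Each member of $\mathcal B(C_2)$ is bounded above on $K_r$, so $w\in C_2^\infty$ by (1.3). This contradicts (1.1).

Hence $K_r$ is weak* compact, and
$$(C_1-C_2)\cap rB=(K_r-C_2)\cap rB$$
is weak* closed for every $r$. By the Krein–Šmulian theorem, $C_1-C_2$ is closed.

## 3. Stability of the closed difference under uniform perturbations

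**Theorem 3.1.** *Let $C_1,C_2$ be closed convex subsets of a Banach space $X$. Let $L=l(C_1)\cap l(C_2)$, and let $\pi:X\to X/L$ be the quotient map. The pair $(C_1,C_2)$ is stable if and only if at least one of the following holds:*

a) *$C_1-C_2=X$;*

b) *$X/L$ is reflexive, and $\pi(C_1),\pi(C_2)$ satisfy (1.2) in $X/L$.*

*Reductions and proof of Theorem 3.1.* By (1.4), every closed convex set at finite Hausdorff distance from $C_i$ is invariant under translations by $L$. The map $\pi$ identifies the $L$-invariant convex subsets of $X$ with the convex subsets of $X/L$. This identification respects closedness, differences and Hausdorff distance. Also $l(\pi(C_1))\cap l(\pi(C_2))=\{0\}$. We may thus assume that $L=\{0\}$.

Condition (1.2) says precisely that all the sets
$$A_r=\{x:\mathrm d(x,C_1)\le r,\ \mathrm d(x,C_2)\le r\},\qquad r>0,$$
are bounded. Conditions a) and b), as well as stability, are unaffected by separate translations of $C_1$ and $C_2$.

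### 3.1. Sufficiency

Case a) is Lemma 4.4. In case b), let $C_i'$ be closed convex sets at finite Hausdorff distance from $C_i$. Suppose that $x_n-y_n\to z$, with $x_n\in C_1'$ and $y_n\in C_2'$. The sequence $(x_n)$ lies in some $A_r$, so it has a weak cluster point $x\in C_1'$. Then $x-z\in C_2'$, and $z\in C_1'-C_2'$.

### 3.2. Construction of the perturbations

Suppose now that the pair is stable with constant $\varepsilon$, and that $C_1-C_2\ne X$. Since $C_1-C_2$ is closed, some $f\in X^*$ of norm one is bounded above on $C_1$ and below on $C_2$. Put $\delta=\varepsilon/9$. After separate translations,
$$0\in C_1\cap C_2,\qquad f\le\delta\ \text{ on }C_1,\qquad f\ge-\delta\ \text{ on }C_2.\tag{3.1}$$
Let $U_i=\{x:\mathrm d(x,C_i)\le\delta\}$ and $A=U_1\cap U_2$. Then $\delta\mathbb B_X\subseteq A$, and $|f|\le2\delta$ on $A$. Moreover, $A_r\subseteq(r/\delta)A$ for $r\ge\delta$. To obtain b), it is therefore enough to show that $A$ is weakly compact. Stability will be used through the next lemma.

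**Lemma 3.2.** *Let $\varphi_1,\varphi_2:X\to[0,\infty)$ be convex Lipschitz functions, with $\varphi_i$ bounded on $C_i$. If $\inf_A(\varphi_1+\varphi_2)=0$, then $\varphi_1$ and $\varphi_2$ have a common zero in $X$.*

*Proof of Lemma 3.2.* Choose $v$ with $f(v)=1$ and $|v|\le2$. Multiplying by a small positive constant, we may assume that both functions are $\frac14$-Lipschitz and that
$$\varphi_1(x-4\delta v)\le\delta\quad(x\in C_1),\qquad \varphi_2(y+4\delta v)\le\delta\quad(y\in C_2).\tag{3.2}$$
Take $a_n\in A$ with $\varphi_1(a_n)+\varphi_2(a_n)\to0$ and $f(a_n)\to\beta\in[-2\delta,2\delta]$. Define the closed convex sets
$$\begin{aligned}
C_1'&=\{x:\mathrm d(x,C_1)\le\varepsilon,\ \ f(x)+\varphi_1(x-4\delta v)\le\beta+4\delta\},\\
C_2'&=\{y:\mathrm d(y,C_2)\le\varepsilon,\ \ f(y)-\varphi_2(y+4\delta v)\ge\beta-4\delta\}.
\end{aligned}$$
By (3.1) and (3.2), $C_i\subseteq C_i'$. Stability shows that $C_1'-C_2'$ is closed.

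Put $t_n=2\big(|f(a_n)-\beta|+\varphi_1(a_n)+\varphi_2(a_n)\big)$, which tends to $0$, and
$$x_n=a_n+(4\delta-t_n)v,\qquad y_n=a_n-(4\delta-t_n)v.$$
For large $n$, both $\mathrm d(x_n,C_1)$ and $\mathrm d(y_n,C_2)$ are at most $9\delta=\varepsilon$. Furthermore,
$$\begin{aligned}
f(x_n)+\varphi_1(x_n-4\delta v)&\le f(a_n)+\varphi_1(a_n)+4\delta-t_n/2\le\beta+4\delta,\\
f(y_n)-\varphi_2(y_n+4\delta v)&\ge f(a_n)-\varphi_2(a_n)-4\delta+t_n/2\ge\beta-4\delta.
\end{aligned}$$
Thus $x_n\in C_1'$ and $y_n\in C_2'$ for large $n$. Since $x_n-y_n\to8\delta v$, there are $x\in C_1'$ and $y\in C_2'$ with $x-y=8\delta v$. The point $z=x-4\delta v=y+4\delta v$ satisfies
$$f(z)+\varphi_1(z)\le\beta\le f(z)-\varphi_2(z).$$
Hence $\varphi_1(z)=\varphi_2(z)=0$. $\square$

### 3.3. Weak compactness of $A$

Let $G=\mathcal B(C_1)\cup\mathcal B(C_2)$. Since $L=\{0\}$, relation (1.3) shows that $G$ separates the points of $X$. Let $\gamma_i$ be the Minkowski functional of $U_i$. It is sublinear and $\delta^{-1}$-Lipschitz, and $U_i=\{\gamma_i\le1\}$.

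*Step 1: every $g\in G$ is bounded on $A$.* A functional $g\in\mathcal B(C_i)$ is bounded above on $A$. If it were not bounded below, we could apply Lemma 3.2 with $\varphi_i=\log(1+e^g)$ and the other function equal to $0$. This is impossible, because $\varphi_i$ has no zero.

*Step 2: $A$ is bounded.* Let $(b_k)_{k\ge1}$ be any sequence in $A$, and set $s_n=\sum_{k\le n}2^{-k}b_k\in A$. Consider the convex Lipschitz functions
$$\varphi_i(x)=\sum_{n\ge1}\frac{2^{-n}}{1+|s_n|}\big(\gamma_i(x-s_n)-2^{-n}\big)_+ .$$
On $U_i$, the $n$-th term is at most $2^{-n}\max(1,\delta^{-1})$. At $x=s_m$, the terms with $n\le m$ vanish. Hence $\varphi_i$ is bounded on $C_i$, and $\varphi_i(s_m)\to0$. Lemma 3.2 gives $z\in X$ with $z-s_n\in2^{-n}A$ for all $n$. By Step 1,
$$g(z)=\sum_{k\ge1}2^{-k}g(b_k)\qquad\forall g\in G.\tag{3.3}$$

Suppose that there are $a_k\in A$ with $|a_k|\ge k2^k$. Apply (3.3) to the sequences $b_k=t_ka_k$ with $0\le t_k\le1$, and take linear combinations. For every $t\in\ell^\infty$ we obtain a unique $Rt\in X$ such that
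$$g(Rt)=\sum_{k\ge1}2^{-k}t_kg(a_k)\qquad\forall g\in G.$$
The map $R:\ell^\infty\to X$ is linear, and each $g\circ R$ with $g\in G$ is continuous by Step 1. Since $G$ separates points, $R$ has a closed graph and is therefore bounded. But $R$ sends the $k$-th unit vector to $2^{-k}a_k$, a contradiction.

*Step 3: every $g\in X^*$ attains its infimum on $A$.* Since $A$ is bounded, $g\le c(\gamma_1+\gamma_2)$ for some $c>0$. The Hahn–Banach theorem, applied to the diagonal of $X\times X$, gives linear functionals $g_i\le c\gamma_i$ with $g=g_1+g_2$. They are continuous, and $g_i\in\mathcal B(C_i)$.

Choose $a_n\in A$ such that $g(a_n)\to\inf_Ag$ and each $g_i(a_n)$ converges to some $\alpha_i\in\mathbb R$. Lemma 3.2 applies to
$$\varphi_i=(g_i-\alpha_i)_++(\gamma_i-1)_+.$$
A common zero $z$ lies in $A$ and satisfies $g(z)\le\alpha_1+\alpha_2=\inf_Ag$.

By James' theorem [7], a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it. Thus $A$ is weakly compact, and Theorem 3.1 is proved. $\square$

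## 4. Proofs of the technical results

In the first three results, $X$ is submetrizable and $(p_k)$ is a sequence of continuous seminorms separating its points.

**Lemma 4.1.** *One can assign to each finite set $S\subset X$ a countable set $\Gamma(S)\subset X^*$ so that, for every sequence $(x_n)$, the set $\bigcup_n\Gamma(\{x_1,\dots,x_n\})$ separates the points of $\overline{\mathrm{sp}}\{x_n:n\ge1\}$.*

*Proof of Lemma 4.1.* For each $x$ and $k$, fix $f_{x,k}\in X^*$ with $|f_{x,k}|\le p_k$ and $f_{x,k}(x)=p_k(x)$. Let $\Gamma(S)$ consist of all $f_{x,k}$ with $x$ a rational linear combination of elements of $S$.

Let $z\ne0$ belong to the closed span of $(x_n)$. Choose $k$ with $p_k(z)>0$, and a rational combination $x$ of the $x_n$ with $p_k(z-x)<p_k(z)/2$. Then $f_{x,k}(z)\ge p_k(z)-2p_k(z-x)>0$. $\square$

The next proof moves a maximizing sequence across a bounding hyperplane, as in [1, Theorem 2.1] and [9, Theorem 9]. The main task is to send this sequence to infinity while keeping its closed convex hull linearly bounded.

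**Proposition 4.2.** *Let $C\ne X$ be a closed convex set containing $0$. Suppose that $C\cap\{q_F\le1\}$ is unbounded for every nonempty finite $F\subset X^*$. Then there is a linearly bounded closed convex set $D$ such that $C-D$ is not closed.*

*Proof of Proposition 4.2.* Choose $f\in\mathcal B(C)$ and $v\in X$ with $f(v)=1$. Put $m=\sup_Cf$.

*Step 1: construction of a sequence.* We define finite sets $\{f\}=F_1\subseteq F_2\subseteq\cdots\subset X^*$, functionals $g_n\in F_{n+1}$ and points $x_n\in C$. Writing $q_k=q_{F_k}$, we require that
$$f(x_n)>m-\frac1n,\qquad g_k(x_n)>n+q_k(x_n)^2\quad(1\le k\le n).\tag{4.1}$$

Suppose that $F_1,\dots,F_n$ have been chosen, together with $g_k$ and $x_k$ for $k<n$. Weakly bounded sets are bounded, so some $g_n\in X^*$ is unbounded above on $C\cap\{q_n\le1\}$. For $0\le j\le n$, let
$$O_j=\{x\in C: f(x)>m-1/n,\ \ g_k(x)>n+q_k(x)^2\text{ for }1\le k\le j\}.$$
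The set $O_0$ is nonempty. We show that $O_{j-1}\neq\emptyset$ implies $O_j\ne\emptyset$.

Let $z\in O_{j-1}$. The inequalities defining $O_{j-1}$ are strict and involve only functionals from $F_j$. Hence there is $\eta>0$ such that every $x\in C$ with $q_j(x-z)\le\eta$ belongs to $O_{j-1}$. Fix $t\in(0,1)$ with $t(1+q_j(z))\le\eta$. For every $u\in C\cap\{q_j\le1\}$, the point $x=(1-t)z+tu$ then satisfies
$$x\in O_{j-1},\qquad q_j(x)\le q_j(z)+\eta.$$
By the choice of $g_j$, we can make $g_j(x)$ arbitrarily large by varying $u$. Thus $O_j\ne\emptyset$.

Pick $x_n\in O_n$. Write $\Gamma(\{x_1,\dots,x_n\})=\{h_{n,j}:j\ge1\}$, and set
$$F_{n+1}=F_n\cup\{g_n\}\cup\{h_{i,j}:i,j\le n\}.$$
This completes the induction. By Lemma 4.1, $\bigcup_kF_k$ separates the points of $Z=\overline{\mathrm{sp}}\{x_n:n\ge1\}$.

*Step 2: the set $K=\overline{\mathrm{co}}\{x_n:n\ge1\}$ is linearly bounded.* For each $k$, the continuous convex function $q_k^2-g_k$ is negative at $x_n$ whenever $n\ge k$. It is therefore bounded above on $K$. If $w\in K^\infty$, then
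$$\sup_{t\ge0}\big(q_k(x_1+tw)^2-g_k(x_1+tw)\big)<\infty,$$
which forces $q_k(w)=0$. This holds for every $k$, and $w\in Z$. Hence $w=0$.

*Step 3: the set $D$.* Let
$$D=\big\{y\in K+[0,2]v:\ f(y)\ge m+e^{-g_1(y)}\big\}.$$
This set is closed, convex and disjoint from $C$. By (4.1), the points $y_n=x_n+2v/n$ satisfy
$$f(y_n)>m+1/n,\qquad g_1(y_n)>n-2|g_1(v)|.$$
So $y_n\in D$ for large $n$. By Step 2 and (1.4), $D$ is linearly bounded. Finally, $x_n-y_n\to0$ while $0\notin C-D$. $\square$

In a Banach space the next proposition follows from James' theorem. For the unit ball of a normed space, compare [5]. The proof below needs neither completeness nor interior points. It uses two classical results.

- In a submetrizable locally convex space, a weakly closed set is weakly compact if every sequence in it has a weak cluster point (see [4, §3.10]).
- The norm-attaining functionals on a Banach space are norm dense in its dual (Bishop and Phelps [2]).

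**Proposition 4.3.** *Let $K\subset X$ be bounded, closed and convex. If $K-D$ is closed for every bounded closed convex set $D$, then $K$ is weakly compact.*

*Proof of Proposition 4.3.*

*Step 1: reductions.* The symmetric set $A=K-K$ is bounded, closed and convex. It also satisfies the hypothesis: for a bounded closed convex set $D$, the set $K+D$ is closed, and hence so is $A-D=K-(K+D)$. Since $K$ lies in a translate of $A$, it suffices to prove that $A$ is weakly compact.

By the first result quoted above, we need only treat $A\cap Z$, where $Z$ is the closed span of a sequence. This set satisfies the hypothesis in $Z$, because $(A\cap Z)-D=(A-D)\cap Z$ for $D\subset Z$. By Lemma 4.1, we may thus assume that a countable set $\Gamma\subset X^*$ separates the points of $X$. We may also assume that $A\neq\{0\}$.

Let $E=\mathrm{sp}(A)$, with the norm $\|\cdot\|$ whose closed unit ball is $A$. Let $Y$ be the norm closure, in the dual of $E$, of the restrictions of the members of $X^*$. Then $Y$ is a Banach space. By the bipolar theorem, $E$ embeds isometrically in $Y^*$, and $A$ is weak* dense in $\mathbb B_{Y^*}$.

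On $2A$, every member of $Y$ is a uniform limit of members of $X^*$. The inclusion $2A\to(Y^*,w^*)$ is therefore continuous for the topology of $X$. We shall show that $E=Y^*$. It will follow that $A=\mathbb B_{Y^*}$ is weak* compact, and hence weakly compact in $X$.

*Step 2: an attainment principle.* Let $h:Y^*\to\mathbb R$ be convex, and weak* lower semicontinuous on $2\mathbb B_{Y^*}$. We claim that
$$\inf_{2A}h<\inf_Ah\quad\Longrightarrow\quad h\text{ attains its infimum on }A.\tag{4.2}$$
Put $\alpha=\inf_Ah$. Choose $w\in2A$ with $h(w)<\alpha$, and $x_n\in A$ with $h(x_n)\to\alpha$. The set $D=\{y\in2A:h(y)\le\alpha\}$ is bounded, closed and convex in $X$. It contains the points
$$y_n=(1-t_n)x_n+t_nw,\qquad t_n=\frac{h(x_n)-\alpha}{h(x_n)-h(w)}.$$
Since $t_n\to0$ and $A$ is bounded, $x_n-y_n\to0$. As $A-D$ is closed, $A$ meets $D$. This proves (4.2).

*Step 3: $E$ is norm dense in $Y^*$.* Let $\xi\in Y^*$ and $g\in Y$ satisfy $\langle\xi,g\rangle=\|\xi\|=\|g\|=1$. Suppose that $\xi\notin E$.

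At most one point of $E$ agrees with $\xi$ on the restrictions of all the members of $\Gamma$. If there is such a point, one further member of $Y$ distinguishes it from $\xi$. After rescaling, we obtain a sequence $(f_i)$ in $\mathbb B_Y$ such that
$$\psi(\eta)=\sum_{i\ge1}2^{-i}|\langle\eta-\xi,f_i\rangle|$$
is strictly positive on $E$. The function $\psi$ is convex and weak* continuous on bounded sets, and $\psi(\eta)\le\|\eta-\xi\|$.

Set $h(\eta)=\frac12\psi(\eta)-\langle\eta,g\rangle$. Then
$$h>-1\text{ on }A,\qquad h(\xi)=-1,\qquad h(2\xi)\le-\tfrac32.$$
By weak* density, $\inf_Ah=-1>\inf_{2A}h$. This contradicts (4.2). Thus $E$ contains every norm-attaining functional on $Y$, and it is norm dense in $Y^*$ by the Bishop–Phelps theorem.

*Step 4: $E=Y^*$.* Let $\xi\in Y^*$ have norm one, and put
$$h(\eta)=\|\eta-2\xi\|+\tfrac12\|\eta-\xi\|.$$
This function is convex, norm continuous and weak* lower semicontinuous. We have $h(\xi)=1$ and $h(2\xi)=\frac12$, while
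$$h(\eta)\ge1+\tfrac12\|\eta-\xi\|\qquad\forall\eta\in\mathbb B_{Y^*}.$$
By Step 3, $A$ is norm dense in $\mathbb B_{Y^*}$, so $\inf_Ah=1>\inf_{2A}h$. By (4.2), some point of $A$ has $h=1$. That point must be $\xi$. $\square$

The last lemma adapts the usual series proof of the open mapping theorem.

**Lemma 4.4.** *Let $C_1,C_2$ be closed convex subsets of a Banach space $X$ with $C_1-C_2=X$. There is $\varepsilon>0$ such that $C_1'-C_2'=X$ whenever each $C_i'$ is a closed convex set at Hausdorff distance at most $\varepsilon$ from $C_i$.*

*Proof of Lemma 4.4.* Assume $0\in C_1\cap C_2$, and put $S_M=(C_1\cap M\mathbb B_X)-(C_2\cap M\mathbb B_X)$. The convex set $S_1$ is absorbing. By Baire's theorem, $2\rho\mathbb B_X\subseteq\overline{S_1}$ for some $\rho>0$. Take $\varepsilon=\rho/8$.

Given $z\in X$, choose $M\ge1$ with $2z\in S_M$, and set $K_i=C_i'\cap(M+\rho)\mathbb B_X$. Then
$$z+\rho\mathbb B_X\subseteq\overline{S_M}\subseteq K_1-K_2+\tfrac\rho2\mathbb B_X.$$
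Starting from $u_0=0$, choose inductively $x_k\in K_1$, $y_k\in K_2$ and $u_k\in\rho\mathbb B_X$ with
$$z+u_{k-1}=x_k-y_k+\tfrac12u_k.$$
Multiply by $2^{-k}$ and sum over $k\ge1$. The terms in $u_k$ cancel, leaving
$$z=\sum_k2^{-k}x_k-\sum_k2^{-k}y_k\in K_1-K_2.\qquad\square$$

## 5. Application: strict separation of convex sets

Two sets $C_1,C_2$ are *strictly separated* if there are $f\in X^*$ and $t\in\mathbb R$ with $f<t$ on $C_1$ and $f>t$ on $C_2$. They are *strongly separated* if $\sup_{C_1}f<\inf_{C_2}f$ for some $f\in X^*$.

**Theorem 5.1.** *Let $X$ be a submetrizable locally convex space and let $C_1\ne X$ be a closed convex set. The following are equivalent:*

i) *$C_1$ is weakly locally compact;*

ii) *$C_1$ is strongly separated from every disjoint closed convex set $C_2$ satisfying (1.1);*

iii) *$C_1$ is strictly separated from every disjoint linearly bounded closed convex set.*

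*Proof of Theorem 5.1.* For i) $\Rightarrow$ ii), separate $0$ from the convex set $C_1-C_2$, which is closed by Theorem 2.1. The implication ii) $\Rightarrow$ iii) is immediate.

iii) $\Rightarrow$ i). Suppose that i) fails. By Theorem 2.1 and a translation, there is a linearly bounded closed convex set $D$, disjoint from $C_1$, with nets $x_\alpha\in C_1$ and $y_\alpha\in D$ such that $x_\alpha-y_\alpha\to0$. By iii), there are $f$ and $t$ with $f<t$ on $C_1$ and $f>t$ on $D$. Necessarily $f(y_\alpha)\to t$.

Choose $v$ with $f(v)=1$, and put
$$D'=(D-[0,1]v)\cap\{f=t\},\qquad y_\alpha'=y_\alpha-(f(y_\alpha)-t)v.$$
Eventually $y_\alpha'\in D'$, and $x_\alpha-y_\alpha'\to0$. Fix $z\in D'$ and let $D''=2D'-z$. This closed convex set contains $D'$ and is linearly bounded by (1.4). It lies in $\{f=t\}$, so it is disjoint from $C_1$.

Applying iii) again, we find $g$ and $s$ with $g<s$ on $C_1$ and $g>s$ on $D''$. As before, $g(y_\alpha')\to s$. Since $2y'_\alpha-z\in D''$ eventually,
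$$s\le\lim_\alpha g(2y_\alpha'-z)=2s-g(z).$$
Thus $g(z)\le s$, which contradicts $z\in D''$. $\square$
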